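# An elementary proof of the second-order linearity of Wilcoxon statistics

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $R_i(\mathbf t)$ denote the rank of $e_i-\mathbf t^\top\mathbf x_i/\sqrt n$, where $e_1,\dots,e_n$ are i.i.d. and $\mathbf t$ ranges over a ball in $\mathbb R^p$. Omelka (2007) proved that the centered process $n^{-1}\sum_i c_i\{R_i(\mathbf t)-R_i(\mathbf 0)\}$ is uniformly close to a random linear function of $\mathbf t$. We give a short, self-contained proof under his conditions on $c_i$ and $\mathbf x_i$, assuming only that the errors have a bounded density. Monotonicity and two elementary lemmas replace the theory of empirical processes and U-processes. The Gaussian limit follows when the standardizing matrices have bounded inverses, a condition implicit in the original statement.

**Keywords** Rank statistics · Asymptotic linearity · Martingale moments · Morrey's inequality

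## 1 Introduction

Suppose that we observe

$$Y_i=\alpha+\boldsymbol\beta^\top\mathbf x_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

with fixed regressors $\mathbf x_i\in\mathbb R^p$ and i.i.d. errors $e_i$. Wilcoxon-type inference about $\boldsymbol\beta$ uses weighted sums of the ranks of the residuals $Y_i-\mathbf b^\top\mathbf x_i$. These sums are step functions of $\mathbf b$, but under regularity conditions they are asymptotically linear on $n^{-1/2}$-neighbourhoods of $\boldsymbol\beta$ (Jurečková 1971).

For $p=1$, Jurečková (1973) found that the magnified error of this approximation is again asymptotically linear, now with a Gaussian slope. Antille (1976) treated signed ranks. The theorem for general $p$ is due to Omelka (2007, Theorem 2.1), who split the process into its projection and a degenerate remainder. He handled the projection with the Jain–Marcus theorem. For the remainder he adapted the U-process theory of Nolan and Pollard (1987), using symmetrization, an exponential inequality for Rademacher chaos, covering numbers obtained from pseudodimension, and chaining in a random metric.

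We keep the decomposition and need none of these tools. The main observation is that, at a fixed point, the remainder is $O(n^{-1/4})$ in $L_q$ for arbitrarily large $q$. A single grid of $O(n^p)$ points is therefore affordable, and monotonicity fills the gaps. The projection is Lipschitz in the parameter, so it suffices to bound its gradient at a fixed point. One moment lemma gives both pointwise bounds.

The ingredients are classical, and our contribution is their combination. Grids combined with monotonicity appear in Bahadur (1966) and, for regression, in Koul (1969) and Bickel (1975). Wendler (2012, Lemma 3.4) applies this device to a degenerate U-process with a scalar parameter, with second moments and at a coarser scale than ours. Moment bounds for degenerate U-statistics are obtained by iterating inequalities for sums in Giné et al. (2000). Sobolev-type inequalities are a known way to bound suprema of statistical random fields; see e.g. Yoshida (2011).

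Section 2 contains the statements, the decomposition and the moment lemma. The projection is treated in Section 3. Section 4 bounds the remainder and completes the proofs, and Section 5 gives two examples.

## 2 Notations, assumptions, theorems

### 2.1 Notations

Let $e,e_1,\dots,e_n$ be i.i.d. with distribution function $F$ and density $f$. They are defined on a complete probability space, so the suprema below are measurable. The constants $c_i\in\mathbb R$ and $\mathbf x_i\in\mathbb R^p$ may depend on $n$, while $p$ is fixed. We write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(\mathbf E|X|^q)^{1/q}$. Throughout,

$$q=8p,\qquad T=\{\mathbf t\in\mathbb R^p:|\mathbf t|\le M\},\qquad d_{ij}(\mathbf t)=\frac{\mathbf t^\top(\mathbf x_i-\mathbf x_j)}{\sqrt n},$$

where $M>0$ is arbitrary and fixed. The processes under study are

$$\tilde S_n(\mathbf t)=\frac1n\sum_{i,j=1}^n c_i\,\mathbb I\{e_i-e_j\ge d_{ij}(\mathbf t)\},\qquad T_n(\mathbf t)=\tilde S_n(\mathbf t)-\tilde S_n(\mathbf 0),\qquad Y_n=T_n-\mathbf E\,T_n .$$

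### 2.2 Assumptions

The conditions on the errors are:

**(F.0)** $f\le K$ for some $K<\infty$.

**(F.2)** $\displaystyle\int_{-\Delta}^{\Delta}\int_{\mathbb R}[f(y+z)-f(y)]^2\,dy\,dz=o(\Delta^2)$ as $\Delta\downarrow0$.

The conditions on the constants are:

**(X.1)** $\sum_i c_i=0$ and $n^{-1}\sum_i c_i^2=1$.

**(X.2)** $\sum_i\mathbf x_i=\mathbf 0$, $\ n^{-1}\sum_i|\mathbf x_i|^2=O(1)$ and $\max_i|\mathbf x_i|=o(\sqrt n)$.

**(X.3)** $\max_i|c_i||\mathbf x_i|=o(\sqrt n)$.

**(X.4)** $n^{-1}\sum_i c_i^2|\mathbf x_i|^2=O(1)$.

Omelka (2007) assumes all of these. He also requires $\max_i c_i^2=o(n)$ and, in his condition (F.1), uniform continuity of $f$. He notes that (F.1) is relaxed in his thesis (Omelka 2006), so we claim no priority for weakening it.

### 2.3 Theorems

Set $\gamma=\int f^2$, $\ \sigma^2=\int f^3-\gamma^2$ and

$$\mathbf v_i=c_i\mathbf x_i+\frac1n\sum_{j=1}^n c_j\mathbf x_j,\qquad L_n(\mathbf t)=-\frac{\mathbf t^\top}{\sqrt n}\sum_{i=1}^n\mathbf v_i\,(f(e_i)-\gamma).$$

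Let $\mathbf A_n$ be the symmetric nonnegative square root of

$$\mathbf A_n^2=\frac1n\sum_i\mathbf v_i\mathbf v_i^\top=\frac1n\sum_i c_i^2\mathbf x_i\mathbf x_i^\top+3\Big(\frac1n\sum_i c_i\mathbf x_i\Big)\Big(\frac1n\sum_i c_i\mathbf x_i\Big)^{\!\top}.$$

**Theorem 2.1** *Assume (F.0), (X.1), (X.2) and (X.4).*

*(i) As $n\to\infty$,*

$$\sup_{\mathbf t\in T}|Y_n(\mathbf t)-L_n(\mathbf t)|\to0\quad\text{in }L_q,\text{ and hence in probability.} \tag{2.1}$$

*(ii) If also (X.3) holds and $\mathbf A_n^{-1}=O(1)$, then $Y_n(\mathbf A_n^{-1}\,\cdot)$ converges in distribution in $\ell^\infty(T)$ to the centered Gaussian process with covariance $\sigma^2\mathbf t^\top\mathbf s$.*

The condition $\mathbf A_n^{-1}=O(1)$ is not displayed in Omelka (2007). It says exactly that the arguments $\mathbf A_n^{-1}\mathbf t$ stay in a fixed ball, which is the domain of $Y_n$ in that paper. Section 5.2 shows that (ii) is false if the condition is simply deleted.

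For completeness we also prove the accompanying expansion of the mean. This is the only place where (F.2) enters.

**Theorem 2.2** *Assume (F.2), (X.1), (X.2) and (X.4). Then, uniformly on $T$,*

$$\mathbf E\,T_n(\mathbf t)=-\frac{\gamma\,\mathbf t^\top}{\sqrt n}\sum_i c_i\mathbf x_i+o(1).$$

Adding the two expansions gives the following.

**Corollary 2.1** *Assume (F.0), (F.2), (X.1), (X.2) and (X.4). Then, uniformly on $T$,*

$$\tilde S_n(\mathbf t)-\tilde S_n(\mathbf 0)+\frac{\gamma\,\mathbf t^\top}{\sqrt n}\sum_i c_i\mathbf x_i=L_n(\mathbf t)+o_p(1).$$

### 2.4 Preliminaries

Until Theorem 2.1 is proved, we assume (F.0), (X.1), (X.2) and (X.4). The letter $C$ denotes constants that depend only on $p$, $M$, $K$ and the $O(1)$ bounds in (X.2) and (X.4).

Put $w_{ij}=1+|\mathbf x_i-\mathbf x_j|$. Since $w_{ij}^2\le3(1+|\mathbf x_i|^2+|\mathbf x_j|^2)$, the design conditions give

$$\frac1{n^2}\sum_{i,j}(1+c_i^2)\,w_{ij}^2\le C,\qquad \varepsilon_n:=\max_{i,j}\sup_{\mathbf t\in T}|d_{ij}(\mathbf t)|\to0. \tag{2.2}$$

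We next write out the decomposition of Hoeffding (1948). The difference $e_1-e_2$ has the even density $\kappa(a)=\mathbf E f(e-a)\le K$, with $\kappa(0)=\gamma$. Define

$$\begin{aligned}
h(u,v,a)&=\mathbb I\{u-v\ge a\}-\mathbb I\{u-v\ge0\},\\
m(a)&=\mathbf E\,h(e_1,e_2,a)=-\textstyle\int_0^a\kappa(z)\,dz,\\
\phi(u,a)&=F(u-a)-F(u)-m(a),\\
g(u,v,a)&=h(u,v,a)-[F(u-a)-F(u)]+[F(v+a)-F(v)]+m(a).
\end{aligned}$$

As $m$ is odd, $h(u,v,a)-m(a)=\phi(u,a)-\phi(v,-a)+g(u,v,a)$. Using $d_{ji}=-d_{ij}$, we obtain $Y_n=Y_n^{(1)}+Y_n^{(2)}$, where

$$Y_n^{(1)}(\mathbf t)=\frac1n\sum_{i,j}(c_i-c_j)\,\phi(e_i,d_{ij}(\mathbf t)),\qquad Y_n^{(2)}(\mathbf t)=\frac1n\sum_{i\ne j}c_i\,g(e_i,e_j,d_{ij}(\mathbf t)). \tag{2.3}$$

Both terms will be estimated with the next lemma. It contains easy cases of the inequalities of Burkholder (1966) and Rosenthal (1970). For elementary arguments of the same kind see Dharmadhikari et al. (1968) and Rio (2009).

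**Lemma 2.1** *Let $D_1,\dots,D_N$ be bounded martingale differences. Then*

*(a) $\|\sum_k D_k\|_q^2\le4^q\sum_k\|D_k\|_q^2$;*

*(b) $\|\sum_k D_k\|_q^2\le1+4^q\sum_k\mathbf E D_k^2$, provided the $D_k$ are independent and $|D_k|\le1$.*

*Proof* Let $S_k=D_1+\dots+D_k$, $S_0=0$ and $s=\max_k\|S_k\|_q$. We may assume $s>0$. Since $q$ is even, the binomial formula gives

$$(x+y)^q\le x^q+qx^{q-1}y+2^q(x^{q-2}+y^{q-2})y^2 .$$

Take $x=S_{k-1}$ and $y=D_k$. The middle term has mean zero, so telescoping yields

$$s^q\le2^q\sum_k\mathbf E\big[(S_{k-1}^{q-2}+D_k^{q-2})D_k^2\big].$$

By Hölder's inequality and $\|D_k\|_q\le2s$, the $k$th expectation is at most $2^qs^{q-2}\|D_k\|_q^2$. In case (b) we may assume $s\ge1$, and independence bounds the same expectation by $2s^{q-2}\,\mathbf E D_k^2$. Dividing by $s^{q-2}$ proves both claims. ∎

## 3 The linearity of the process $Y_n^{(1)}$

Let $\mu$ be the uniform probability measure on $T$. We use Morrey's inequality, and include its usual proof (cf. Brezis 2011, Theorem 9.12).

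**Lemma 3.1** *If $G:T\to\mathbb R$ is Lipschitz and $G(\mathbf 0)=0$, then $\sup_T|G|^q\le(5M)^q\int|\nabla G|^q\,d\mu$.*

*Proof* Put $J=(\int|\nabla G|^qd\mu)^{1/q}$ and fix $\mathbf t\in T$. For $0<r\le1$, the image of $\mu$ under $\mathbf u\mapsto\mathbf t+r(\mathbf u-\mathbf t)$ is at most $r^{-p}\mu$. Integration along segments and Jensen's inequality therefore give

$$\Big|G(\mathbf t)-\int G\,d\mu\Big|\le2M\int_0^1\!\!\int|\nabla G(\mathbf t+r(\mathbf u-\mathbf t))|\,d\mu(\mathbf u)\,dr\le2MJ\int_0^1r^{-p/q}\,dr=\tfrac{16}7MJ.$$

Apply this at $\mathbf t$ and at $\mathbf 0$. ∎

We take $G=Y_n^{(1)}-L_n$. The $c_i$ and the $\mathbf x_i$ sum to zero, so $\mathbf v_i=n^{-1}\sum_j(c_i-c_j)(\mathbf x_i-\mathbf x_j)$. Hence, for every realization and almost every $\mathbf t$,

$$\partial_lG(\mathbf t)=\sum_i\Big\{\frac1{n^{3/2}}\sum_j(c_i-c_j)(x_{il}-x_{jl})\,\xi(e_i,d_{ij}(\mathbf t))\Big\},\qquad l=1,\dots,p, \tag{3.1}$$

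where $\xi(u,a)=f(u)-f(u-a)-\gamma+\kappa(a)$. At the exceptional points we take (3.1) as the definition of $\partial_lG$.

The variable $\xi(e,a)$ is $f(e)-f(e-a)$ minus its mean. Thus $\|\xi(e,a)\|_q\le2\omega_n$ for $|a|\le\varepsilon_n$, where

$$\omega_n:=\sup_{|a|\le\varepsilon_n}\|f(e)-f(e-a)\|_q\le K\sup_{|a|\le\varepsilon_n}\Big(\int|f(y)-f(y-a)|\,dy\Big)^{1/q}.$$

Translation is continuous in $L_1(\mathbb R)$, so $\omega_n\to0$.

The terms in braces in (3.1) are independent, bounded and centered. By Lemma 2.1(a), the Cauchy–Schwarz inequality and (2.2), every $\mathbf t\in T$ satisfies

$$\|\partial_lG(\mathbf t)\|_q^2\le\frac{C\omega_n^2}{n^3}\sum_i\Big(\sum_j|c_i-c_j|\,w_{ij}\Big)^2\le\frac{C\omega_n^2}{n^2}\sum_{i,j}(c_i-c_j)^2w_{ij}^2\le C\omega_n^2 .$$

Taking expectations in Lemma 3.1 and using Fubini's theorem, we conclude that

$$\Big\|\sup_T|Y_n^{(1)}-L_n|\Big\|_q\le C\omega_n. \tag{3.2}$$

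## 4 Asymptotic negligibility of $Y_n^{(2)}$

### 4.1 Fixed thresholds

For all real $u,v,a$,

$$|g|\le4,\qquad \mathbf E\,g(u,e,a)=\mathbf E\,g(e,v,a)=0,\qquad \mathbf E\,g(u,e,a)^2\le4K|a|. \tag{4.1}$$

The first two properties follow directly from the definition. For the third, $g(u,e,a)$ is centered and differs by a constant from the sum of $h(u,e,a)$ and $F(e+a)-F(e)$. Each of these two variables is bounded by $1$ in absolute value and has absolute mean at most $K|a|$.

For a nonrandom array $\mathbf a=(a_{ij})$ put

$$W(\mathbf a)=\frac1n\sum_{i\ne j}c_i\,g(e_i,e_j,a_{ij}).$$

**Lemma 4.1** *If $|a_{ij}|\le(M+1)w_{ij}/\sqrt n$ for all $i,j$, then $\|W(\mathbf a)\|_q\le Cn^{-1/4}$.*

*Proof* Let $V_i=\sum_{j<i}g(e_i,e_j,a_{ij})$. Given $e_i$, its summands are independent and centered. Apply Lemma 2.1(b) conditionally to $V_i/4$. The bound supplied by (4.1) does not depend on $e_i$, and $w_{ij}\ge1$, so

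$$\|V_i\|_q^2\le C\Big(1+\sum_{j<i}|a_{ij}|\Big)\le\frac C{\sqrt n}\sum_{j=1}^nw_{ij}.$$

Moreover, $V_i$ is a function of $e_1,\dots,e_i$, and $\mathbf E[V_i\mid e_1,\dots,e_{i-1}]=0$ by (4.1). Lemma 2.1(a) and (2.2) now give

$$\Big\|\frac1n\sum_ic_iV_i\Big\|_q^2\le\frac C{n^{5/2}}\sum_{i,j}c_i^2w_{ij}\le\frac C{\sqrt n}.$$

Reversing the order of the observations gives the same bound for the terms with $j>i$. ∎

### 4.2 Monotonicity

As a function of $a$, the kernel $g$ is the sum of the nonincreasing function $h$ and three $K$-Lipschitz functions. Consequently

$$g(u,v,b+\delta)-6K\delta\le g(u,v,a)\le g(u,v,b-\delta)+6K\delta\qquad\text{if }|a-b|\le\delta. \tag{4.2}$$

Choose a set $\mathcal N\subset T$ of at most $Cn^p$ points such that every point of $T$ is within $1/n$ of $\mathcal N$. Put $\delta_{ij}=w_{ij}n^{-3/2}$, and attach to each $\mathbf s\in\mathcal N$ the two arrays

$$a_{ij}^\pm(\mathbf s)=d_{ij}(\mathbf s)\pm\operatorname{sign}(c_i)\,\delta_{ij}.$$

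Both satisfy the hypothesis of Lemma 4.1.

If $|\mathbf t-\mathbf s|\le1/n$, then $|d_{ij}(\mathbf t)-d_{ij}(\mathbf s)|\le\delta_{ij}$. Multiply (4.2) by $c_i/n$, which reverses the inequalities when $c_i<0$, and sum over $i\ne j$. This gives

$$W(\mathbf a^+(\mathbf s))-r_n\le Y_n^{(2)}(\mathbf t)\le W(\mathbf a^-(\mathbf s))+r_n,$$

where $r_n=6Kn^{-1}\sum_{i,j}|c_i|\delta_{ij}\le Cn^{-1/2}$ by (2.2). We bound the maximum of $q$th powers by their sum and recall that $q=8p$:

$$\Big\|\sup_T|Y_n^{(2)}|\Big\|_q\le\Big(\sum_{\mathbf s\in\mathcal N}\sum_\pm\|W(\mathbf a^\pm(\mathbf s))\|_q^q\Big)^{1/q}+r_n\le Cn^{p/q-1/4}=Cn^{-1/8}. \tag{4.3}$$

### 4.3 Proofs of the theorems

*Proof of Theorem 2.1* By (2.3), (3.2) and (4.3),

$$\Big\|\sup_T|Y_n-L_n|\Big\|_q\le C(\omega_n+n^{-1/8})\to0,$$

which is (i).

For (ii), apply (i) on a ball that contains $\mathbf A_n^{-1}T$ for all large $n$. Uniformly on $T$ we get

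$$Y_n(\mathbf A_n^{-1}\mathbf t)=\mathbf t^\top\mathbf Z_n+o_p(1),\qquad\mathbf Z_n=-\sum_i\frac{\mathbf A_n^{-1}\mathbf v_i}{\sqrt n}\,(f(e_i)-\gamma).$$

The vector $\mathbf Z_n$ has covariance matrix $\sigma^2\mathbf I_p$. Its summands are independent and centered. By (F.0), (X.3) and (X.4), their norms are bounded by a common deterministic sequence tending to zero. Lindeberg's theorem gives $\mathbf Z_n\to N_p(\mathbf 0,\sigma^2\mathbf I_p)$ in distribution.

The map sending $\mathbf z$ to the function $\mathbf t\mapsto\mathbf t^\top\mathbf z$ is continuous from $\mathbb R^p$ to $\ell^\infty(T)$. The continuous mapping theorem and Slutsky's lemma finish the proof. ∎

*Proof of Theorem 2.2* The computation is that of Antille (1976) and Omelka (2007), and it does not use (F.0).

First, $\gamma<\infty$. Indeed, the moving average of $f$ over a window of length $2\Delta$ is a bounded density and so lies in $L_2$. For small $\Delta$ it differs from $f$ by an $L_2$ function, by (F.2) and Jensen's inequality.

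Expanding the square and using (F.2), we obtain

$$m(a)+\gamma a=\int_0^a[\gamma-\kappa(z)]\,dz=\frac12\int_0^a\!\!\int[f(y-z)-f(y)]^2\,dy\,dz=o(a^2),\qquad a\to0.$$

Since $\sum_j\mathbf x_j=\mathbf 0$,

$$\mathbf E\,T_n(\mathbf t)+\frac{\gamma\,\mathbf t^\top}{\sqrt n}\sum_ic_i\mathbf x_i=\frac1n\sum_{i,j}c_i\,[m(d_{ij}(\mathbf t))+\gamma d_{ij}(\mathbf t)]. \tag{4.4}$$

By (2.2), the absolute value of the right side is at most $o(1)\,M^2n^{-2}\sum_{i,j}|c_i|w_{ij}^2=o(1)$, uniformly on $T$. ∎

## 5 Examples

### 5.1 Exponential errors

The density $f(y)=e^{-y}\mathbb I\{y>0\}$ appears in the simulations of Omelka (2007), although it is discontinuous. It satisfies (F.0), with $\gamma=1/2$ and $\sigma^2=1/12$.

Here $\kappa(a)=e^{-|a|}/2$, so $m(a)+\gamma a=a|a|/4+O(|a|^3)$ and (F.2) fails. Under (X.1), (X.2) and (X.4), relations (2.1), (2.2) and (4.4) still give, uniformly on $T$,

$$T_n(\mathbf t)+\frac{\mathbf t^\top}{2\sqrt n}\sum_ic_i\mathbf x_i=L_n(\mathbf t)+\frac1{4n}\sum_{i,j}c_i\,d_{ij}(\mathbf t)\,|d_{ij}(\mathbf t)|+o_p(1).$$

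Thus the jump of $f$ only adds a bounded deterministic term to the expansion in Corollary 2.1.

### 5.2 A degenerate standardization

Let $p=1$, let the errors be standard normal, and let $n$ run through the even integers. Take $c_i=(-1)^{i+1}$, $x_1=1$, $x_2=-1$, and $x_i=0$ for $i>2$. All the conditions mentioned in Section 2.2 hold, including Omelka's additional ones. However, $A_n^2=2/n+12/n^2\to0$.

Only pairs with $i\le2$ or $j\le2$ contribute to $T_n$, and there are at most $4n$ of them. Hence $|T_n(t)|\le4$ and $|Y_n(t)|\le8$ for every real $t$. Since $\sigma^2>0$, the variable $Y_n(A_n^{-1}t)$ cannot converge to $N(0,\sigma^2t^2)$ for $t\ne0$. Invertibility of $\mathbf A_n$ alone is therefore not enough for Theorem 2.1(ii).
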